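# Inherited or Introduced? A Complete Criterion for Causal Decompositions of Bias Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated decisions are often made by thresholding a prediction score, and an auditor needs to know how much of the resulting disparity was already present in the outcome. Plečko and Bareinboim showed that, along each of three causal pathways, the disparity is an effect on the true outcome plus an effect on the *margin complement* created by thresholding. Their result assumes one causal diagram, the Standard Fairness Model. We determine exactly when such a decomposition holds. We allow any acyclic diagram with latent confounding, any feature set not causally downstream of the outcome, and any sequence of path-specific effects, and we give a graphical criterion that is necessary and sufficient. The criterion covers cases in which the effects are not identifiable, and cases in which the score is not the correct counterfactual regression. We also prove an all-or-nothing law. Along any directed pathway to the outcome, the decomposition is either exact in every model, or wrong by nearly 100 percentage points or more in some model. For direct, indirect, and spurious effects, the criterion can be checked in polynomial time.

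## 1 Introduction

Decisions about hiring, credit, and medical care are commonly made in two steps. A score $S$ estimates the probability of an outcome $Y$, and a threshold turns the score into a decision $\widehat Y$. A disparity in $\widehat Y$ between the levels of a protected attribute $X$ can therefore be inherited from $Y$ or introduced by the threshold. The distinction matters because the designer of the system controls the second source.

Plečko and Bareinboim [1] separate the two sources using the margin complement $M=\widehat Y-S$. Their main result (Thms. 1 and 2, combined in Cor. 1 there) states that, for the optimal score,

$$\mathrm{CE}(\widehat y)=\mathrm{CE}(y)+\mathrm{CE}(m),\tag{1}$$

where CE is the direct, indirect, or spurious effect of $X$. With $s$ in place of $y$, Eq. 1 follows from linearity. The causal content lies in replacing $s$ by $y$, and for this they assume the Standard Fairness Model (SFM). In that model, the score uses $X$ and all confounders and mediators, and the only latent confounding between clusters links $X$ to the confounders. They name this assumption as a limitation. The following example shows that some assumption is needed.

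**Example 1 (Hiring with Unobserved Ability).** Let $X$ denote gender ($x_0=0$ female, $x_1=1$ male), $L$ unobserved ability, $W$ a qualification, and $Y$ success in the job. Take independent fair bits $X,L$ and an independent $U_W\sim\mathrm{Unif}[0,1]$, and let

$$W\gets \mathbb 1(U_W<0.1+0.4X+0.4L),\qquad Y\gets L .$$

The optimal score based on $(X,W)$ is

$$S(x_0,0)=\tfrac5{14},\quad S(x_0,1)=\tfrac56,\quad S(x_1,0)=\tfrac16,\quad S(x_1,1)=\tfrac9{14}.$$

Thresholding at $1/2$ gives $\widehat Y=W$. Gender thus has no direct effect on $\widehat Y$, and none on $Y$. Its direct effect on $S$, however, is $0.3\cdot\frac9{14}+0.7\cdot\frac16-\frac12=-\frac4{21}$, so its direct effect on $M$ is $\frac4{21}$. The right side of Eq. 1 reports a direct disparity of 19 percentage points for a rule that has none.

Our goal is to find the exact boundary between the SFM and examples of this kind. Our contributions are the following:

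1. We define a graphical condition, *admissibility* (Def. 3), and prove that it is necessary and sufficient for the decomposition, for general diagrams, feature sets, and path-specific effects (Thm. 1). The result of [1] is a special case (Cor. 1).
2. We show that the optimal score and the outcome either have the same counterfactual mean in every model, or have means almost $1$ apart in some model (Thm. 2).
3. We prove a corresponding dichotomy for each individual pathway (Thm. 3). This determines when the optimal score is guaranteed to satisfy strong business necessity. We also give a polynomial-time test for the three-way decomposition (Alg. 1).

The closest work is [1], which builds on the decompositions in [2, 3]. Equality of the effects on a predictor and on the outcome was introduced as *causal predictive parity* in [4], where a predictor with this property is constructed under the SFM. Recent extensions treat generative models with SFM structure [5] and continuous protected attributes [6]. Path-specific effects of a score and of its thresholded version were compared earlier in [7]. To our knowledge, no previous work characterizes the diagrams in which Eq. 1 holds.

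Complete criteria are known for two related questions: identification of path-specific and nested counterfactuals [8, 9, 10], and validity of adjustment formulas [11, 12]. Our question differs because neither side of Eq. 1 need be identifiable (Sec. 4). Separation rules for the invariance of conditional distributions [13, 14] are also related, but Eq. 1 can hold without such invariance (Ex. 2). Our proofs use the c-component factorization [15], the resampling step of the Gibbs sampler [16], parity counterexamples in the style of [17], and Chaum's method for revealing a sum without its summands [18].

### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram on a finite set $V$, with directed and bidirected edges. A compatible structural causal model (SCM) has mutually independent exogenous variables $U$ and measurable mechanisms $A\gets f_A(\mathrm{pa}(A),U_A)$. For $A\ne B$, the sets $U_A,U_B\subseteq U$ may intersect only if $A\leftrightarrow B$. All variables take values in standard Borel spaces. The attribute $X\in\{x_0,x_1\}$ takes both values with positive probability, and $Y\in\{0,1\}$.

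Fix a set of features $F\subseteq V\setminus\{Y\}$, which may or may not contain $X$, and put $O=F\cup\{X\}$. We assume throughout that $Y$ is not an ancestor of any node of $O$. For any fixed threshold $\theta$, let

$$S=\mu(F)=\mathbb E[Y\mid F],\qquad \widehat Y=\mathbb 1(S\ge\theta),\qquad M=\widehat Y-S .$$

We describe path-specific counterfactuals [8] by labelling paths. A *clause* $\pi$ assigns $x_0$ or $x_1$ to each directed path starting at $X$. This includes the trivial path, whose label is written $\pi(X)$. For a labelling $\sigma$ of the paths from $X$ to $A$, define recursively

$$X_\sigma=\sigma(X),\qquad A_\sigma=f_A\big((B_{\sigma^{B\to A}})_{B\in\mathrm{pa}(A)},U_A\big)\quad(A\neq X),\tag{2}$$

where $\sigma^q(p)=\sigma(pq)$ and $pq$ denotes concatenation. In words, $A_\pi$ responds to $X=\pi(p)$ along each path $p$ ending at $A$. We set $S_\pi=\mu(F_\pi)$, $\widehat Y_\pi=\mathbb 1(S_\pi\ge\theta)$, and $M_\pi=\widehat Y_\pi-S_\pi$. Constant clauses give the usual responses $A_{x_0},A_{x_1}$.

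Whenever we average $S_\pi$ given $X=x$, we assume *overlap*: the law of $F_\pi$ given $X=x$ is absolutely continuous with respect to the law of $F$. This ensures that $S_\pi$ does not depend on the version of $\mu$. An SCM is *positive* if all its variables are finite-valued and every configuration of $O$ has positive probability. Positive SCMs always have overlap.

Finally, we recall the latent projection $\mathcal G^*$ of $\mathcal G$ onto $O\cup\{Y\}$ (see [19]). Nodes outside $O\cup\{Y\}$ are called *hidden*. A nontrivial directed path is *hidden* if all its interior nodes are; in particular, every directed edge is a hidden path. Let $H(A)$ consist of $A$ and the hidden nodes with a hidden path to $A$. Then $\mathcal G^*$ has:

- an edge $B\to A$ if there is a hidden path from $B$ to $A$;
- an edge $A\leftrightarrow B$ if $H(A)$ and $H(B)$ intersect or are joined by a bidirected edge.

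We write $\mathrm{Pa}$ for parents in $\mathcal G^*$. Directed paths always refer to $\mathcal G$.

## 2 Margin Complements in General Diagrams

We first say what it means for the decomposition to hold.

**Definition 1 (Exact Decomposition).** A *schedule* is a sequence of clauses $\pi_0,\dots,\pi_n$ with $\pi_0\equiv x_0$ and $\pi_n\equiv x_1$. For $T\in\{Y,S,\widehat Y,M\}$, its pathway effects and spurious effect are

$$\mathrm{PE}_j(t)=\mathbb E[T_{\pi_j}-T_{\pi_{j-1}}\mid x_0],\qquad \mathrm{SE}(t)=\mathbb E[T_{x_1}\mid x_0]-\mathbb E[T_{x_1}\mid x_1].$$

The schedule is *exact* in an SCM if Eq. 1 holds for each of $\mathrm{PE}_1,\dots,\mathrm{PE}_n,\mathrm{SE}$.

For an exact schedule, the disparity $\mathrm{TV}(\widehat y)=P(\widehat y\mid x_1)-P(\widehat y\mid x_0)$ satisfies

$$\mathrm{TV}(\widehat y)=\sum_{j=1}^n\big(\mathrm{PE}_j(y)+\mathrm{PE}_j(m)\big)-\big(\mathrm{SE}(y)+\mathrm{SE}(m)\big),\tag{3}$$

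and each bracket is the corresponding effect on $\widehat Y$. The termwise requirement is essential: the sum alone telescopes correctly whenever $X\in F$, even in Ex. 1.

**Definition 2 (Blocks and Switch Graph).** Let $D$ be the set of nodes connected to $Y$ by bidirected paths in $\mathcal G^*$, including $Y$. The *blocks* $C_1,\dots,C_k$ are the bidirected connected components that remain when $Y$ is deleted from $D$.

The *switch graph* of a clause $\pi$ has vertices $1,\dots,k$. It has an arrow $i\Rightarrow j$ if some directed path $p$ from $X$ to $C_j\cup\{Y\}$ has a nontrivial initial segment $p'$ ending in $C_i$ with $\pi(p')\ne\pi(p)$.

An arrow $i\Rightarrow j$ means that block $j$, or $Y$, depends on a version of block $i$ other than the one shown to the score. For a nontrivial directed path $p$ from $X$, let $p^-$ be its longest proper initial segment ending in $O$.

**Definition 3 (Admissibility).** A pair $(\pi,x)$ is *admissible* if all of the following hold.

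- **(A1)** If $X\in D\cup\mathrm{Pa}(D)$, then $X\in F$. If $X\in D$, then also $\pi(X)=x$.
- **(A2)** $\pi(p)=\pi(p^-)$ for every nontrivial directed path $p$ from $X$ to $D$.
- **(A3)** The switch graph of $\pi$ has no directed cycle. A loop counts as a cycle.

Conditions (A1) and (A2) say that the mechanisms in $D$ receive the same inputs that the score sees. Condition (A3) lets information from other counterfactual worlds pass between blocks, provided that it does not reach $Y$ or travel in a circle. We can now state the main result. All proofs are in the appendices.

**Theorem 1 (Complete Criterion for the Causal Decomposition).** *A schedule $\pi_0,\dots,\pi_n$ is exact in every compatible SCM with overlap if and only if $(\pi_j,x_0)$ is admissible for $j=1,\dots,n$. If the condition fails, exactness fails in some positive SCM.*

The theorem rests on a dichotomy for the *residual* $r(\pi,x)=\mathbb E[S_\pi-Y_\pi\mid x]$, which always lies in $[-1,1]$.

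**Theorem 2 (All-or-Nothing Relationship of Score and Outcome).**

*(a) If $(\pi,x)$ is admissible, then $r(\pi,x)=0$ in every compatible SCM with overlap.*

*(b) Otherwise, for every $\delta>0$ there is a compatible positive SCM with $|r(\pi,x)|>1-\delta$.*

Outside the criterion, therefore, the diagram alone gives no nontrivial bound on $|r|$.

We next specialize to the three effects of [1]. For any set $W\subseteq V\setminus\{X,Y\}$, let $\pi_W$ assign $x_0$ to the paths that meet $W$ and $x_1$ to all others. Then $T_{\pi_W}=T_{x_1,W_{x_0}}$. In the notation of [1], the schedule $(x_0,\pi_W,x_1)$ has

$$\mathrm{PE}_1(t)=x\text{-DE}_{x_0,x_1}(t\mid x_0),\qquad \mathrm{PE}_2(t)=-x\text{-IE}_{x_1,x_0}(t\mid x_0),\qquad \mathrm{SE}(t)=x\text{-SE}_{x_1,x_0}(t).$$

**Corollary 1 (Direct, Indirect, and Spurious Effects).** *Let $R$ be the set of nodes of $O$ reachable from $X$ by a directed path avoiding $W$, including $X$ itself. The direct–indirect–spurious decomposition is exact in every compatible SCM with overlap if and only if:*

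1. *$X\notin D$, and $X\in F$ whenever $X\in\mathrm{Pa}(D)$;*
2. *no hidden path from $R$ to $D$ meets $W$, endpoints included;*
3. *the following graph is acyclic: $i\Rightarrow j$ when some directed path from $R\cap C_i$ to $C_j\cup\{Y\}$ meets $W$.*

**Example 1 (continued).** In the hiring example, the projection has $W\leftrightarrow Y$, so the edge $X\to W$ violates condition 2.

More generally, keep the directed edges of the SFM, namely $X\to W$, $Z\to W$, and $X,Z,W\to Y$, and take $F=\{X,Z,W\}$. Of the 64 patterns of bidirected edges on these four nodes, exactly ten guarantee exactness: those with $X,W\notin D$. The SFM covers two of them. The other eight allow attribute–mediator, confounder–mediator, or confounder–outcome confounding.

When the outcome is unconfounded, a much finer decomposition is available.

**Corollary 2 (One Term per Path).** *Suppose that $Y$ has no bidirected edge in $\mathcal G$ and that $\mathrm{pa}(Y)\subseteq F$. For any ordering $q_1,\dots,q_n$ ($n\ge1$) of the directed paths from $X$ to $Y$, there is a schedule whose $j$-th step switches $q_j$ and no other path to $Y$, and which is exact in every compatible SCM with overlap. Confounding among the other variables may be arbitrary.*

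Confounded outcomes are more delicate, as the next example shows.

**Example 2 (One Switch Is Harmless, Two Are Not).** Let every node except $Y$ be a feature in the diagram

$$X\to Y,\qquad X\to W_0\to Y,\qquad X\to A_1\to W_1\to B_2,\qquad X\to A_2\to W_2\to B_1,$$

$$A_1\leftrightarrow B_1\leftrightarrow Y\leftrightarrow B_2\leftrightarrow A_2 .$$

The blocks are $C_i=\{A_i,B_i\}$. For $W=\{W_0,W_1\}$, the only arrow is $1\Rightarrow2$, so the decomposition is always exact. By symmetry, the same holds for $W=\{W_0,W_2\}$. For $W=\{W_0,W_1,W_2\}$, the two arrows form a cycle and exactness can fail.

Exactness for $W=\{W_0,W_1\}$ does not come from invariance of the regression. Take independent fair bits $h,\xi$ and let $Y=h$ and $B_1=h\oplus\xi$. Let $A_1=\xi$ if $X=x_0$, and let $A_1$ be a fresh fair bit otherwise. Let $W_1$ be $A_1$ flipped with probability $\varepsilon$, let $X$ be an independent fair bit, and make the remaining features constant. Then $S_{\pi_W}=1/2$ identically. Yet under $\pi_W$, the feature $B_1\oplus W_1$ equals $Y$ with probability $1-\varepsilon$.

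## 3 Business Necessity along a Single Pathway

In [1], a pathway satisfies *strong business necessity* if its effects on $S$ and $Y$ agree. It satisfies *weak business necessity* if, in addition, its effect on $M$ is zero. A regulator may care about only one pathway. Its effect is a difference of two counterfactual means, so one might hope that two nonzero residuals cancel for structural reasons. For a pathway that reaches the outcome, this never happens.

**Theorem 3 (Single Pathways).** *Let $\pi,\pi'$ differ on at least one path ending at $Y$, and put $\mathrm{CE}(t)=\mathbb E[T_{\pi'}-T_\pi\mid x]$. If $(\pi,x)$ and $(\pi',x)$ are both admissible, Eq. 1 holds in every compatible SCM with overlap. Otherwise, for every $\delta>0$ there is a compatible positive SCM in which, for every threshold,*

$$|\mathrm{CE}(\widehat y)-\mathrm{CE}(y)-\mathrm{CE}(m)|=|\mathrm{CE}(s)-\mathrm{CE}(y)|>1-\delta .$$

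*If $X\in F$, the same dichotomy holds for $\mathrm{SE}$, with the condition $X\notin D$.*

In the admissible case, the optimal score automatically satisfies strong business necessity, and weak business necessity is equivalent to $\mathrm{CE}(\widehat y)=\mathrm{CE}(y)$. In the other case, even a perfectly learned score can violate both notions. Alg. 1 can be run before the audit of [1] to decide whether all three of its pathways are guaranteed to satisfy Eq. 1. Each step is a reachability computation, so it runs in polynomial time.

> **Algorithm 1: Certifying the Three-Way Decomposition**
>
> **Input:** diagram $\mathcal G$, features $F$, mediators $W$.
>
> 1. Compute $\mathcal G^*$, the set $D$, the blocks, and the set $R$.
> 2. If $X\in D$ or $X\in\mathrm{Pa}(D)\setminus F$, return FAIL.
> 3. If a hidden path from $R$ to $D$ meets $W$, return FAIL.
> 4. Draw $i\Rightarrow j$ if some node of $W$ is a descendant of $R\cap C_i$ and lies in, or is an ancestor of, $C_j\cup\{Y\}$.
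> 5. Return FAIL if this graph has a cycle, and SUCCESS otherwise.

## 4 Identification

Exactness and identifiability are logically independent. Adding $X\leftrightarrow W$ to the SFM preserves exactness by Cor. 1. However, $\mathbb E[Y_{x_1}\mid x_0]$ is then not identifiable, because $X$ is confounded with its child $W$ [17]. In such a case, Thm. 2 shows that any bound on an effect on the score is also a bound on the inherited effect.

Conversely, consider the front-door diagram $X\to W\to Y$, $X\leftrightarrow Y$, with $F=\{X,W\}$. The three-way decomposition can fail, since $X\in D$. Now let $\pi$ assign $x_0$ to the trivial path and $x_1$ to every other path. The pair $(\pi,x_0)$ is admissible, and Thm. 2 recovers the familiar formula

$$\mathbb E[Y_{x_1}\mid x_0]=\sum_w P(w\mid x_1)\,\mathbb E[Y\mid x_0,w].$$

Here the effects on $Y$ are identifiable, but the score can assign them to the wrong pathways.

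## 5 Conclusion

We characterized when the disparity of a thresholded optimal score splits, pathway by pathway, into a part inherited from the outcome and a part due to the margin complement (Thm. 1). The criterion extends the decomposition of [1] from one diagram and three effects to general diagrams, feature sets, and path-specific effects. It cannot be weakened, even at the price of a moderate error (Thms. 2 and 3).

Our results concern population quantities and exclude features caused by the outcome. The necessity statements range over all finite domains for the variables other than $X$ and $Y$, so parametric restrictions may permit further exact cases.

---

# Technical Appendices

## A Proof of Sufficiency (Thm. 2a)

The idea is that the score averages $Y$ over a fresh posterior draw of the noise of each block. Acyclicity lets us make these draws one at a time without changing the law of $U$.

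For $A\in O\cup\{Y\}$, let $U_A^*=\bigcup_{B\in H(A)}U_B$. Substituting the hidden mechanisms gives

$$A=g_A(\mathrm{Pa}(A),U_A^*).$$

Distinct nodes share a variable in these sets only if they are joined by a bidirected edge of $\mathcal G^*$. Put

$$U^i=\bigcup_{A\in C_i}U^*_A,\qquad U^{-i}=U\setminus U^i,\qquad U^0=U_Y^*\setminus\bigcup_{i=1}^kU^i .$$

Then $U^0,\dots,U^k$ are disjoint. For $A\in O\setminus C_i$ we have $U_A^*\subseteq U^{-i}$. For every $A\in O$, the set $U^*_A$ is disjoint from $U^0$. We order each block topologically and count a node among its own ancestors.

**Lemma 1 (Adaptive Queries).** *Fix a random variable $N$ and measurable maps $g_1,\dots,g_s$. There is a probability kernel $\kappa$, depending only on these maps and the law of $N$, with the following property. Suppose that $Q$ is independent of $N$, that each $a_l$ is a measurable function of $(Q,y_1,\dots,y_{l-1})$, and that $y_l=g_l(a_l,N)$. Then the law of $N$ given $(Q,y_1,\dots,y_s)$ is $\kappa(\cdot\mid(a_l,y_l)_{l\le s})$.*

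*Proof.* We use disintegration of kernels [20, Prop. 7.27]: a probability kernel into a product of two standard Borel spaces factors into its first marginal and a jointly measurable conditional kernel.

Let $\kappa_0$ be the law of $N$, and suppose that $\kappa_{l-1}$ has been constructed. Given $(Q,y_{<l})$, the input $a_l$ is known. So the conditional law of $(y_l,N)$ is the image of $\kappa_{l-1}$ under $u\mapsto(g_l(a_l,u),u)$. This is a kernel in $(a_{\le l},y_{<l})$ that does not depend on how the inputs were chosen. Disintegrating it over $y_l$ gives $\kappa_l$. Take $\kappa=\kappa_s$. ∎

Let $\kappa_i$ be this kernel for $N=U^i$ and the maps $(g_A)_{A\in C_i}$. For a configuration $o$ of $O$, write $\tau_i[o]=(o_{\mathrm{Pa}(A)},o_A)_{A\in C_i}$. The next lemma is a form of the c-component factorization [15].

**Lemma 2 (Form of the Score).** *A version of $\mathbb E[Y\mid O=o]$ is*

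$$\bar\mu(o)=\int g_Y(o_{\mathrm{Pa}(Y)},u^0,\dots,u^k)\,P(du^0)\prod_{i=1}^k\kappa_i(du^i\mid\tau_i[o]).\tag{4}$$

*If $X\notin D\cup\mathrm{Pa}(D)$, then $\bar\mu$ does not depend on the coordinate $X$.*

*Proof.* Each node of $O$ is a function of $U^{-i}$ and of its ancestors in $C_i$. So Lemma 1 applies with $Q=U^{-i}$, and the law of $U^i$ given $(U^{-i},O)$ is $\kappa_i(\cdot\mid\tau_i[O])$. This depends only on $O$. Hence $U^i$ is independent of $U^{-i}$ given $O$, for each $i\ge1$. It follows that $U^0,\dots,U^k$ are mutually independent given $O$. Since $U^0$ is independent of $O$, Eq. 4 follows. Its right side uses only coordinates in $D\cup\mathrm{Pa}(D)$. ∎

Now let $(\pi,x)$ be admissible. By (A1), $\bar\mu$ is a version of $\mathbb E[Y\mid F]$. By overlap, $S_\pi=\bar\mu(O_\pi)$ almost surely given $X=x$.

Let $A\in(O\cup\{Y\})\setminus\{X\}$. Unfolding Eq. 2 expresses $A_\sigma$ as a function of $U_A^*$ and of the responses $B_{\sigma^q}$, where $B\in\mathrm{Pa}(A)$ and $q$ ranges over the hidden paths from $B$ to $A$. If $A\in D$, then (A2) gives $\pi(pq)=\pi(p)$ for every path $p$ from $X$ to $B$. Therefore

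$$A_\pi=g_A(\mathrm{Pa}(A)_\pi,U_A^*)\qquad(A\in D\setminus\{X\}).\tag{5}$$

Define the *output* of $A\in C_i$ by $A^\circ=A_\pi$ if $A\neq X$, and by $X^\circ=X$. The parents of $X$ are unaffected by any clause, so $A^\circ=g_A(\mathrm{Pa}(A)_\pi,U_A^*)$ in both cases. Put

$$\tau_i=(\mathrm{Pa}(A)_\pi,A^\circ)_{A\in C_i},$$

and let $\mathcal F_i$ be the σ-field generated by $U^{-i}$ and the outputs of $C_i$. By (A1), $\tau_i=\tau_i[O_\pi]$ on the event $X=x$.

For $A\in O$, call $(A,\sigma)$ *$i$-safe* if $\sigma(p)=\pi(p')$ whenever $p$ is a path from $X$ to $A$ and $p'$ is a nontrivial initial segment of $p$ ending in $C_i$. The case $p'=p$ is included.

**Lemma 3 (Safe Responses).** *If $(A,\sigma)$ is $i$-safe, then $A_\sigma$ is a function of $U^{-i}$ and of the outputs of the ancestors of $A$ in $C_i$.*

*Proof.* We use induction in topological order. If $A=X$, then $A_\sigma$ is constant. If $A\in C_i\setminus\{X\}$, taking $p'=p$ shows that $A_\sigma=A_\pi=A^\circ$.

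Otherwise $U_A^*\subseteq U^{-i}$. Each pair $(B,\sigma^q)$ in the unfolding of $A_\sigma$ is $i$-safe, because an initial segment of $p$ is also an initial segment of $pq$. The induction hypothesis applies to these pairs. ∎

Suppose that $i\not\Rightarrow j$, and let $A\in C_j\cup\{Y\}$ and $B\in\mathrm{Pa}(A)$. We claim that $(B,\pi)$ is $i$-safe. If $A=X$, there is no path from $X$ to $B$, and the claim is vacuous. Otherwise, extend a path $p$ ending at $B$ by a hidden path $q$ to $A$. For any nontrivial initial segment $p'$ of $p$ ending in $C_i$, we get $\pi(p)=\pi(pq)=\pi(p')$, by (A2) and the absence of the arrow.

By (A3), we may number the blocks so that $i\Rightarrow j$ implies $i<j$. The claim and Lemma 3 give three facts for each $i$.

1. *The law of $U^i$ given $\mathcal F_i$ is $\kappa_i(\cdot\mid\tau_i)$.* Since $i\not\Rightarrow i$, the input of each node of $C_i$ is a function of $U^{-i}$ and of earlier outputs. So Lemma 1 applies.
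2. *$\mathrm{Pa}(Y)_\pi$ and $X$ are $\mathcal F_i$-measurable.* For $\mathrm{Pa}(Y)_\pi$, use $i\not\Rightarrow i$. The variable $X$ is either an output of $C_i$, or a function of $U^{-i}$ and of its vacuously safe parents.
3. *$\tau_j$ is $\mathcal F_i$-measurable for $j<i$.* The inputs of $C_j$ are $i$-safe. Its outputs are functions of these inputs and of $U^j\subseteq U^{-i}$.

Start from $U$. For $i=k,k-1,\dots,1$, replace the current value of $U^i$ by a fresh draw from $\kappa_i(\cdot\mid\tau_i)$, with $\tau_i$ evaluated at the current state. Call the final state $\widetilde U$.

By fact 1, each step redraws the state from its conditional law given $\mathcal F_i$. It therefore preserves the law of the state, and almost surely leaves each $\mathcal F_i$-measurable variable unchanged. So $\widetilde U$ has the law of $U$, and by fact 2 it gives the same values of $X$ and $\mathrm{Pa}(Y)_\pi$.

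By fact 3, $\tau_j$ still has its original value when block $j$ is redrawn. Hence, given $U$, the variables $\widetilde U^1,\dots,\widetilde U^k$ are independent with laws $\kappa_j(\cdot\mid\tau_j(U))$. Also, $U^0$ is never redrawn and is independent of $(X,O_\pi)$. Using Eq. 5 for $Y$, and then Eq. 4,

$$\begin{aligned}
\mathbb E[\mathbb 1(X=x)Y_\pi]
&=\mathbb E\big[\mathbb 1(X(\widetilde U)=x)\,Y_\pi(\widetilde U)\big]\\
&=\mathbb E\big[\mathbb 1(X=x)\,g_Y(\mathrm{Pa}(Y)_\pi,U^0,\widetilde U^1,\dots,\widetilde U^k)\big]\\
&=\mathbb E[\mathbb 1(X=x)\,\bar\mu(O_\pi)].
\end{aligned}$$

Thus $r(\pi,x)=0$. ∎

## B Proof of Necessity (Thm. 2b)

Let $(\pi,x)$ be inadmissible, and identify $x_0,x_1$ with $0,1$. We assume $X\in F$ until Sec. B.3.

### B.1 Ingredients

Every variable other than $X$ and $Y$ is a finite tuple, with one coordinate for each task assigned to it. A variable with no task is constant. A *coin* is a finite-valued exogenous variable. A feature may read a coin without storing it, and the score sees only what is stored.

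**Shared coins.** If $A\leftrightarrow B$ in $\mathcal G^*$, then $A$ and $B$ can read a common coin. We feed it to the nodes of $H(A)$ and $H(B)$ that witness the edge, and let hidden nodes copy it forward. Its value is the same under every clause.

**Wires.** A *wire* along a directed path passes a symbol from node to node, starting with the value of $X$. Hidden nodes copy the symbol exactly. Each feature other than $X$ independently replaces it by a uniform symbol with probability $\varepsilon$, stores the result, and passes it on. Every pattern of stored symbols thus has positive probability under either value of $X$.

A unit is *clean* if no replacement occurs on any wire. This has probability $1-O(\varepsilon)$. By Eq. 2, on a clean unit the endpoint of an initial segment $p'$ holds, under $\pi$, the symbol obtained by starting the wire from $\pi(p')$.

**Published sums.** This device is Chaum's [18]. Suppose that a set of features other than $X$ is connected by pairs that can share coins, and that each member $A$ computes a value $\gamma_A\in\mathbb Z_d$. Orient a spanning tree and give each edge a fresh uniform coin in $\mathbb Z_d$. Each $A$ stores a *share*: $\gamma_A$, plus its outgoing coins, minus its incoming coins. No mechanism reads the shares.

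Given all other coins, the edge coins map bijectively onto the tuples of shares with sum $K=\sum_A\gamma_A$. So the shares reveal $K$ and nothing else about the other coins. We say that the set *publishes* $K$. Under $\pi$, the shares sum to $\sum_A(\gamma_A)_\pi$.

**Positivity.** In each model below, outside an event of probability $O(\varepsilon)$, we evaluate the score only at configurations of positive probability. To make the model positive, independently replace each feature other than $X$ by a uniform value with probability $\varepsilon'$. As $\varepsilon'\to0$, all observational and counterfactual probabilities converge, and so does the score at those configurations. For small $\varepsilon'$, all computed means therefore remain correct up to $O(\varepsilon)$.

### B.2 The Counterexamples

**Case 1: (A1) fails.** Then $X\in D$ and $\pi(X)\ne x$. Take a path $Y\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow A_s\leftrightarrow X$ in $\mathcal G^*$. Let $X$ share a nondegenerate bit $\xi$ with its neighbor on this path, and set $X=x$ exactly when $\xi=1$.

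If $s=0$, put $Y=\xi$. Then $S=\mathbb 1(X=x)$, so $S_\pi=0$, while $Y_\pi=1$ given $X=x$.

If $s\ge1$, let $Y=h$, where $h\sim\mathrm{Bernoulli}(\varepsilon)$ is shared with $A_1$. Let $A_1,\dots,A_s$ publish $K=h\oplus\xi$. Then $S=K\oplus\mathbb 1(X=x)$. Given $X=x$, we have $S_\pi=K=1-h$ and $Y_\pi=h$.

In both cases, $|r|\ge1-O(\varepsilon)$.

**Removing $X$ from the blocks.** From now on, assume (A1). The residual depends on the distribution of the coins only through their laws given $X=x$ and given $X=\pi(X)$. If $X\notin D$, we let $X$ be a private nondegenerate bit, so that neither conditioning affects the other coins.

If $X\in D$, then $\pi(X)=x$. Being binary, $X$ cannot store a share, so we bypass it. Let $e\ge1$ be the number of its bidirected neighbors in $\mathcal G^*$. Suppose we want them all to read one vector of coins with law $\nu$. Give each neighbor an independent vector with law proportional to $\nu^{1/e}$, shared with $X$. Set $X=x$ exactly when all these vectors agree and a private fair bit equals $1$. Given $X=x$, the neighbors hold a common vector with law $\nu$, and the remaining coins are unaffected.

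We may therefore treat any two neighbors of $X$ as able to share coins. Each nonempty set $C_i\setminus\{X\}$ is then connected by such pairs, and one of its members can share a coin with $Y$. Below, "block" refers to this set.

**Case 2: (A2) fails.** Let $p$ be a nontrivial path ending at $A\in D$ with $\pi(p)\neq\pi(p^-)$. Run a binary wire along $p^-$, and let $c$ be the bit stored at its end. If $p^-$ is trivial, then $c=X$. Copy $c$ through the remaining hidden nodes of $p$, so that $A$ reads it without storing it.

If $A=Y$, put $Y=c$. Then $S=c$. On clean units, $S_\pi=\pi(p^-)$ and $Y_\pi=\pi(p)$.

If $A$ lies in a block, let $Y=h\sim\mathrm{Bernoulli}(\varepsilon)$, with $h$ shared with that block. The block publishes $K=h\oplus c$, where $A$ contributes $c$. Then $S=K\oplus c$. On clean units, $K_\pi=h\oplus\pi(p)$, while the stored bit is $c_\pi=\pi(p^-)$. So $S_\pi=1-h$ and $Y_\pi=h$.

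Again $|r|\geq1-O(\varepsilon)$.

**Case 3: (A2) holds and (A3) fails.** We first produce a small residual, and then amplify it.

*Suppose that no arrow is witnessed by a path ending at $Y$.* Number the blocks of a simple cycle as $1\Rightarrow2\Rightarrow\cdots\Rightarrow\ell\Rightarrow1$, with $\ell\ge1$ and indices modulo $\ell$. Let $p_j$ witness $j\Rightarrow j+1$, with initial segment $p_j'$ ending at $A_j\in C_j\setminus\{X\}$.

Run a wire along each $p_j$, modified at $A_j$ as follows. The node $A_j$ has a private fair sign $\xi_j\in\{-1,1\}$. If the incoming bit equals $\pi(p_j)$, it forms the symbol $\xi_j$. Otherwise it forms the symbol $0$. From there on the alphabet is $\{-1,0,1\}$, and the usual random replacement applies, including at $A_j$. Let $v_j$ be the symbol stored at $A_j$, and let $w_{j+1}$ be the symbol stored at the end of $p_j$.

Let block $j$ share a fair sign $h_j$ with $Y$. Let the node storing $w_j$ have a private uniform coin $\zeta_j\in\mathbb Z_3$. Block $j$ publishes

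$$K_j=h_j+\xi_j+\zeta_j\mathbb 1(w_j\ne1)\pmod 3,$$

and the outcome is defined by $2Y-1=\prod_jh_j$.

Consider any pattern of stored wire symbols in which every $v_j=0$. The event that this pattern occurs does not involve any $h_j,\xi_j,\zeta_j$. Given this event, every value of $(K_1,\dots,K_\ell)$ has positive probability. After further conditioning on these values, the $h_j$ remain independent.

- If $w_j\ne1$, then $K_j$ is uninformative, and $h_j$ has conditional mean $0$.
- If $w_j=1$, then $K_j$ determines the integer $h_j+\xi_j\in\{-2,0,2\}$, and $h_j$ has conditional mean $(h_j+\xi_j)/2$.

On clean units, under $\pi$, we have $v_j=0$ because $\pi(p_j')\neq\pi(p_j)$. We also have $w_{j+1}=\xi_j$, because the end of $p_j$ responds to $\pi(p_j)$. Hence

$$2S_\pi-1=\prod_{j=1}^\ell\mathbb 1(\xi_{j-1}=1)\frac{h_j+\xi_j}{2}=\mathbb 1(h_j=\xi_j=1\text{ for all }j).\tag{6}$$

The right side has mean $4^{-\ell}$, whereas $2Y_\pi-1$ has mean $0$. So $r=\frac12 4^{-\ell}+O(\varepsilon)$.

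*Suppose instead that some arrow is witnessed by a path $p$ ending at $Y$,* with initial segment $p'$. By (A2), $\pi(p^-)=\pi(p)\neq\pi(p')$, so $p^-$ strictly extends $p'$. Run the same modified wire along $p^-$, with the modification at the end of $p'$. Let $Y$ read the last stored symbol $w$ through the rest of $p$.

The block containing the end of $p'$ shares a fair sign $h$ with $Y$ and publishes $h+\xi\pmod3$. Put $2Y-1=h$ if $w=1$, and let $2Y-1$ be a fresh fair sign otherwise. The same computation gives Eq. 6 with $\ell=1$, and $2Y_\pi-1$ again has mean $0$.

*Amplification.* In both situations, small $\varepsilon$ and $\varepsilon'$ give a positive model with

$$a=\mathbb E[Y_\pi\mid x]<b=\mathbb E[S_\pi\mid x].$$

Run $N$ copies of it in separate coordinates, with a common $X$ and independent coins. If $X\in D$, use a single bypass for the coins of all copies. The result is again positive. The outcome mechanism computes the $N$ old outcomes, and returns $1$ if their sum is at least $N(a+b)/2$.

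Given $X=\pi(X)$ and the other features, the old outcomes are independent Bernoulli variables whose means are the old scores. Given $X=x$, the $N$ pairs of old responses $(Y_\pi,S_\pi)$ are independent and identically distributed. Consequently, in the new model,

$$\mathbb E[S_\pi\mid x]=P\big(\mathrm{Bin}(N,b)\ge\tfrac{N(a+b)}2\big)\to1,\qquad \mathbb E[Y_\pi\mid x]=P\big(\mathrm{Bin}(N,a)\ge\tfrac{N(a+b)}2\big)\to0 .$$

This proves Thm. 2b when $X\in F$.

### B.3 Scores That Omit the Protected Attribute

Let $X\notin F$. If $X\notin D\cup\mathrm{Pa}(D)$, adding $X$ to the features changes neither admissibility nor, by Lemma 2, the score. So Sec. B.2 applies.

Otherwise, note that $\pi(X)$ affects neither $S_\pi$ nor $Y_\pi$. We may reset it to a value $x^*$ of our choice.

- If $X\in D$, choose $x^*\neq x$. For the feature set $O$, we are in Case 1.
- If $X\in\mathrm{Pa}(D)\setminus D$, take a hidden path $p$ from $X$ to $D$ and choose $x^*\ne\pi(p)$. For the feature set $O$, we are in Case 2 with $X\notin D$.

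In either counterexample, $X$ is a bijective function of a single bit. The bias of this bit does not affect the law of the coins given $X$. It therefore affects neither $\mathbb E[Y\mid O]$ nor the law of $(F_\pi,Y_\pi)$ given $X=x$. Let $P(X=x^*)\to1$. By positivity,

$$\mathbb E[Y\mid F=f]\to\mathbb E[Y\mid F=f,X=x^*]\quad\text{for every }f.$$

So the residual for $F$ converges to the residual for $O$, whose absolute value exceeds $1-\delta$. ∎

## C Proofs of the Decomposition Results

Since $\widehat Y_\pi=S_\pi+M_\pi$, every effect satisfies

$$\mathrm{CE}(\widehat y)-\mathrm{CE}(y)-\mathrm{CE}(m)=\mathrm{CE}(s)-\mathrm{CE}(y).\tag{7}$$

The right side is a difference of two residuals and does not depend on the threshold.

**Proof of Thm. 1.** By Eq. 7, a schedule is exact if and only if

$$r(\pi_0,x_0)=r(\pi_1,x_0)=\cdots=r(\pi_n,x_0)=r(\pi_n,x_1).$$

By consistency,

$$P(x_0)\,r(\pi_0,x_0)+P(x_1)\,r(\pi_n,x_1)=\mathbb E[S-Y]=0 .$$

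So exactness is equivalent to the vanishing of all these residuals. If some $(\pi_j,x_0)$ is inadmissible, Thm. 2b gives a positive SCM in which exactness fails.

Conversely, suppose that $(\pi_j,x_0)$ is admissible for all $j\ge1$. Then the first part of (A1), which does not involve the clause, holds. The pairs $(\pi_0,x_0)$ and $(\pi_n,x_1)$ satisfy the remaining conditions trivially, so they are admissible too. By Thm. 2a, all the residuals vanish. ∎

**Proof of Cor. 1.** We apply Thm. 1. For both pairs $(\pi_W,x_0)$ and $(x_1,x_0)$, the trivial path has label $x_1$, so (A1) is condition 1. The constant clause satisfies (A2) and (A3).

Under $\pi_W$, a path and an initial segment have different labels exactly when the segment avoids $W$ and the rest of the path meets $W$. In an acyclic diagram, any concatenation of directed paths is a path. So (A2) and (A3) for $\pi_W$ are conditions 2 and 3. ∎

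**Proof of Cor. 2.** Here $D=\{Y\}$ and $\mathrm{Pa}(Y)\subseteq F$, so (A1) and (A3) hold for every clause. The path $q_l^-$ is $q_l$ without its last edge, and these paths are distinct. For $0<j<n$, let $\pi_j$ assign $x_1$ to $q_l$ and $q_l^-$ for $l\le j$, and $x_0$ to every other path. Each $\pi_j$ satisfies (A2), so Thm. 1 applies. ∎

**Proof of Thm. 3.** The admissible case follows from Eq. 7 and Thm. 2a. For the converse, we may assume by symmetry that $(\pi,x)$ is inadmissible. Choose a path $q$ ending at $Y$ with $\pi(q)\ne\pi'(q)$.

First let $X\in F$. Run a fresh binary wire along $q^-$. Let $c$ be the bit stored at its end, with $c=X$ if $q^-$ is trivial, and let $Y$ read $c$ through the rest of $q$. Put $J=\mathbb 1(c=\pi(q))$. On clean units, the outcome mechanism computes $J=1$ under $\pi$ and $J=0$ under $\pi'$. The score, which sees the stored bit, computes instead

$$\beta=\mathbb 1\big(\pi(q^-)=\pi(q)\big)\ \text{ under }\pi,\qquad \beta'=\mathbb 1\big(\pi'(q^-)=\pi(q)\big)\ \text{ under }\pi' .$$

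If $(\beta,\beta')\ne(1,0)$, let $X$ be a private bit and put $Y=J$. This model is positive, and

$$\mathrm{CE}(s)-\mathrm{CE}(y)=\beta'-\beta+1+O(\varepsilon)\ge1-O(\varepsilon).$$

If $(\beta,\beta')=(1,0)$, take the positive model of Sec. B.2 with $|r(\pi,x)|>1-\delta/2$. Add the wire, and replace $Y$ by $YJ$. The model stays positive. Given $X$, the new symbols are independent of the old variables, and $J$ is a function of the features. So the new score is $SJ$. The residual under $\pi$ changes by $O(\varepsilon)$, and the residual under $\pi'$ becomes $O(\varepsilon)$. For a small enough replacement probability $\varepsilon$ on the new wire, the two differ by more than $1-\delta$.

Now let $X\notin F$, and argue as in Sec. B.3. If $X\notin D\cup\mathrm{Pa}(D)$, adding $X$ to the features changes nothing. Otherwise, reset both $\pi(X)$ and $\pi'(X)$ to the value $x^*$ chosen there, and apply the construction above with the feature set $O$. In the resulting model, $X$ is still a bijective function of a single bit. Letting $P(X=x^*)\to1$ transfers both residuals to the score based on $F$.

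Finally, if $X\in F$, the constant clause $x_1$ is admissible together with the value $x_1$. Hence $\mathrm{SE}(s)-\mathrm{SE}(y)=r(x_1,x_0)$. The pair $(x_1,x_0)$ is admissible exactly when $X\notin D$, and Thm. 2 completes the proof. ∎
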